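\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Square Root Law for the Number of Support Vectors\\ after Random Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A support vector machine (SVM) trained on data randomly projected to $k$ dimensions needs at most $k+1$ support vectors. We ask how many it really has. For any $n$ points of norm at most $L$ and margin $l^*$, and for projections with Gaussian or uniform entries, the exact solution has $O((L/l^*)\sqrt{k\log n})$ support vectors with high probability. For Gaussian entries we find the leading constant of the worst case. We also show that the number of support vectors, divided by $k$, certifies how little margin the projection has lost. The upper bound extends to almost separable data and to regression.
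\end{abstract}

\section{Introduction}\label{sec:intro}

Let $D=\{(x_i,y_i),\ i=1,\dots,n\}$ be a training set with $x_i\in\R^d$, $\|x_i\|\le L$, and labels $y_i=\pm1$ of both signs. The hard margin SVM is
\[
\min_{w,b}\ \tfrac12\|w\|^2\quad\text{s.t.}\quad y_i(\ip{w}{x_i}+b)\ge1,\quad i=1,\dots,n,
\]
and its margin is $l^*=1/\|w\|$ at the optimum. The dual is a nearest point problem~\cite{BB}. Put
\begin{equation}\label{eq:K}
\A=\Big\{\alpha\ge0:\ \sum_i\alpha_i=1,\ \sum_i\alpha_iy_i=0\Big\},\qquad
K=\Big\{\sum_i\alpha_iy_ix_i:\ \alpha\in\A\Big\}.
\end{equation}
Then $l^*=\min_{x\in K}\|x\|$, and up to scale the dual solutions are the $\alpha\in\A$ that attain this minimum. Points with $\alpha_i>0$ are support vectors (SVs). Jethava, Suresh, Bhattacharyya and Hariharan~\cite{JSBH} call the least number of SVs of a dual solution the \emph{combinatorial dimension}, and they use an estimate of it as the sample size in their algorithm RandSVM.

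Their estimate comes from random projection. Replace $x_i$ by $x_i'=Gx_i/\sqrt k$, where $G$ is a $k\times d$ matrix with independent Gaussian or uniform entries. Write $l_P$ for the margin of the projected data and $\Delta$ for their combinatorial dimension. When $k$ is of order $(L/\gamma l^*)^2\log n$, we have $l_P\ge(1-\gamma)l^*$ with high probability, and $\Delta\le k+1$ by Carath\'eodory's theorem.

The last step makes no use of randomness. \emph{How many support vectors does a randomly projected SVM actually have?} One might expect about $k$, at least when the original problem has more than $k$ of them. The answer is about $\sqrt k$.

\begin{enumerate}
\item For every separable data set, with probability at least $1-\delta$,
\[
\Delta\le C\,\frac{L}{l^*}\sqrt{k\log(n/\delta)}
\]
(Theorem~\ref{thm:sep}). At the value of $k$ above this is $O(\gamma k)$. The result covers a class of entry distributions that includes both of those in~\cite{JSBH}. It extends to almost separable data and to regression (Theorems~\ref{thm:almost} and~\ref{thm:reg}).
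\item For Gaussian entries, fix $\kappa=\sqrt{(L/l^*)^2-1}>0$ and let $8\kappa^2\log n\le k\le n^{o(1)}$. The worst case over data sets is then $\Delta=(1+o(1))\,\kappa\sqrt{2k\log n}$ (Theorem~\ref{thm:sharp}).
\item For Gaussian entries, $l_P/l^*\ge1-\Delta/k-O(k^{-1/2})$ with high probability (Theorem~\ref{thm:gauss}). The error term does not depend on the data. This gives a rule for choosing $k$ when $l^*$ is unknown.
\end{enumerate}

The first result cannot be deduced from the preservation of distances. Take two classes of equal size with $y_ix_i=e_0+e_i$, where $e_0,\dots,e_n$ are orthonormal, and let $k=n+1$. An isometry into $\R^k$ keeps all $n$ points as SVs, whereas a random matrix keeps $O(\sqrt{n\log n})$. It is the distortion that removes support vectors.

Our proof measures this effect. The optimal value, as a function of $G$, has its second derivative lowered in one direction for each additional support vector. Moving $G$ against the gradient of this value therefore expands volume by a factor exponential in $\Delta$, relative to what would happen with a fixed dual solution. Total probability is one, so this factor cannot often be large.

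Section~\ref{sec:past} collects tools and related work. Section~\ref{sec:class} treats classification, Section~\ref{sec:reg} treats regression, and Section~\ref{sec:concl} concludes.

\section{Past Work}\label{sec:past}

\subsection{Random projection}

\begin{definition}
A distribution with mean $0$ and variance $1$ is \emph{admissible} if it has a density $p$ that is continuous and positive on an open interval and zero outside it, and if its Stein kernel
\[
\tau(a)=\frac1{p(a)}\int_a^\infty b\,p(b)\,db
\]
is at most some $\beta<\infty$ on that interval.
\end{definition}

For $N(0,1)$ we have $\tau=1$. For the uniform distribution on $(-\sqrt3,\sqrt3)$ we have $\tau(a)=(3-a^2)/2$. In general $\tau>0$ and $\E\tau=1$. Throughout, the entries of $G$ are independent with a common admissible distribution, and $c,C,c_0,C_0,\dots$ are positive constants depending only on $\beta$.

We use the one-dimensional form of the moment map~\cite{CK,Fathi}. Put $\theta(a)=\int_0^a db/\tau(b)$. The function $p\tau$ vanishes at the ends of the interval, $(\log p\tau)'=-a/\tau$, and $\tau\le\beta$. Hence $\theta$ is a $C^1$ diffeomorphism onto $\R$. If $a$ has density $p$, then $\theta$ has density $e^{-U(\theta)}=p(a)\tau(a)$, and differentiation gives
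\begin{equation}\label{eq:U}
U'(\theta)=a,\qquad U''(\theta)=\tau(a)\in(0,\beta],\qquad
U(\theta)-U(\theta-u)\ge ua-\tfrac12\beta u^2 .
\end{equation}
The last inequality implies $\E e^{ua}\le e^{\beta u^2/2}$. So the entries are subgaussian and the following known results apply. For a set $S$ let $w(S)=\E\sup_{x\in S}\ip hx$, where $h$ is standard normal.

\begin{lemma}[\cite{LMPV,Gordon}]\label{lem:dev}
Let $S$ be a closed set of unit vectors and $\lambda\ge1$. With probability at least $1-e^{-\lambda}$,
\[
\sup_{x\in S}\big|\|Gx\|-\sqrt k\big|\le C\big(w(S)+\sqrt\lambda\big).
\]
For Gaussian entries, with probability at least $1-e^{-\lambda}$,
\[
\min_{x\in S}\|Gx\|\ge\sqrt k-\tfrac12-w(S)-\sqrt{2\lambda}.
\]
\end{lemma}

\begin{lemma}[Hanson--Wright, \cite{RV}]\label{lem:hw}
If $\Pi$ is an orthogonal projection of rank $m$ on the space of $k\times d$ matrices, then $m/2\le\|\Pi G\|_F^2\le2m$ with probability at least $1-2e^{-cm}$.
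\end{lemma}

\subsection{Large scale classification}

Preservation of the margin under projection is studied in~\cite{AV,BBV,JSBH,PBMD}, and recovery of the original solution in~\cite{ZMJYZ,LP}. Pilanci and Wainwright~\cite{PW} bound the required $k$ in terms of the number of SVs of the \emph{original} problem. We know of no bound better than $k+1$ on the number of SVs of the projected problem for arbitrary data.

Coreset algorithms~\cite{HRZ,GJ} construct a $\gamma$-approximate solution from $O((L/l^*)^2/\gamma)$ points, and this size is optimal~\cite{GJ}. They do not describe the exact optimum. Our result shows that after projection the exact optimum is within a logarithmic factor of this size. Exact supports have been counted for random inputs, both for SVMs~\cite{BG,HMX} and for quadratic programs on the simplex~\cite{CPZ}. Here the data are arbitrary.

Several ideas in the proofs have precedents. Meyer and Woodroofe~\cite{MW} use Stein's identity to relate the dimension of the face containing a least squares fit to its correlation with additive Gaussian noise. Lemma~\ref{lem:transport} is an exponential inequality in this spirit, obtained by a change of variables of the kind studied by Ramer~\cite{Ramer}. Theorem~\ref{thm:gauss} is a relation between residual, degrees of freedom and out-of-sample error. Bellec~\cite{Bellec} proves such relations for Gaussian designs when $d=O(k)$, under strong convexity or sparsity assumptions. We need one that is free of $d$ and holds for every polytope. Its proof compares different sample sizes, as Campi and Garatti~\cite{CG} do in scenario optimization.

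\section{Classification}\label{sec:class}

Section~\ref{sec:poly} proves the main bound for a general nearest point problem. Sections~\ref{sec:sep} and~\ref{sec:almost} apply it to separable and almost separable data. Section~\ref{sec:gauss} gives the sharp results for Gaussian entries, and Section~\ref{sec:alg} uses them to choose $k$.

\subsection{The nearest point of a projected polytope}\label{sec:poly}

Let $K\subset\R^d$ be a polytope contained in the ball of radius $L$ about the origin. Write $\tau_{ij}=\tau(G_{ij})$, and for $x,a\in\R^d$ define
\[
\pi_i(x)=\sum_j\tau_{ij}x_j^2,\qquad
B_xa=(Ga)x^\top+(Gx)a^\top,\qquad
V_x(a)=\sum_{i,j}\tau_{ij}(B_xa)_{ij}^2 .
\]
A subspace $T$ is \emph{free at $x$} if $G$ is injective on $T$ and $x+a\in K$ for all sufficiently small $a\in T$.

\begin{lemma}\label{lem:transport}
Let $0<t\le1/(2\beta L^2)$. With probability at least $1-\delta$ the following holds. For every minimizer $x$ of $\|Gx\|$ on $K$, every $\omega\ge0$, and every subspace $T$ free at $x$ on which $V_x(a)\ge\omega\|Ga\|^2$,
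\[
t\|Gx\|^2\big(1-\tfrac12\beta t\|x\|^2\big)+\sum_{i=1}^k\log\big(1-t\pi_i(x)\big)+\dim T\cdot\log(1+t\omega)\le\log\frac1\delta .
\]
\end{lemma}

\begin{proof}
Let $\Phi(G)=\min_{x\in K}\frac12\|Gx\|^2$. This function is semialgebraic, so it is $C^2$ on an open set $\Omega$ of full measure. Also $\Phi(G)-\frac12L^2\|G\|_F^2$ is a minimum of concave functions, and hence concave.

Apply $\theta(\cdot)$ to each entry of $G$ to get a matrix $\Theta$. For $G\in\Omega$ put $\Psi(\Theta)=\Theta-t\nabla\Phi(G)$. This map is injective, because
\[
\ip{\Psi(\Theta)-\Psi(\tilde\Theta)}{G-\tilde G}\ge(1/\beta-tL^2)\,\|G-\tilde G\|_F^2 .
\]
Write $U(\Theta)=\sum_{ij}U(\Theta_{ij})$ and
\[
\Lambda=e^{U(\Theta)-U(\Psi(\Theta))}\,|\det\Psi'(\Theta)|.
\]
By a change of variables, $\E\Lambda$ is the integral of $e^{-U}$ over the image of $\Psi$, which is at most one. So $\Lambda\le1/\delta$ with probability at least $1-\delta$. It remains to bound $\Lambda$ from below.

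Let $G\in\Omega$, and let $x$ and $T$ be as in the statement. Optimality gives $\ip{Gx}{Ga}=0$ for $a\in T$. For a matrix $E$, a vector $a\in T$ and small real $u$,
\[
\Phi(G+uE)\le\tfrac12\|(G+uE)(x+ua)\|^2,
\]
with equality at $u=0$. Comparing the terms of first and second order in $u$,
\begin{equation}\label{eq:hess}
\nabla\Phi=(Gx)x^\top,\qquad
\nabla^2\Phi[E,E]\le\|Ex\|^2+2\ip{E}{B_xa}+\|Ga\|^2 .
\end{equation}
By \eqref{eq:U}, the difference $U(\Theta)-U(\Psi(\Theta))$ is therefore at least the first term in the statement.

Choose a basis $(a_q)$ of $T$ for which the $Ga_q$ are orthonormal. Minimizing \eqref{eq:hess} over $a$ gives
\[
\nabla^2\Phi[E,E]\le\|Ex\|^2-\sum_q\ip{E}{B_xa_q}^2 .
\]
Let $\mathcal D$ be entrywise multiplication by $(\tau_{ij})$, so that $\Psi'=I-t\,\nabla^2\Phi\,\mathcal D$. The last display says that $\mathcal D^{1/2}\nabla^2\Phi\,\mathcal D^{1/2}\preceq H-S$, where
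\[
H[E,E]=\|(\mathcal D^{1/2}E)x\|^2,\qquad S[E,E]=\sum_q\ip{E}{\mathcal D^{1/2}B_xa_q}^2 .
\]
The form $H$ has one block of rank at most one for each row, with eigenvalue $\pi_i(x)\le\beta L^2$. The Gram matrix of the $\mathcal D^{1/2}B_xa_q$ is the matrix of $V_x$ in the basis $(a_q)$, so $S$ has $\dim T$ eigenvalues that are at least $\omega$. Since $0\prec I-tH\preceq I$,
\begin{align*}
\det\Psi'\ge\det(I-tH+tS)&\ge\det(I-tH)\det(I+tS)\\
&\ge(1+t\omega)^{\dim T}\prod_i\big(1-t\pi_i(x)\big).\qedhere
\end{align*}
\end{proof}

For Gaussian entries $V_x(a)=\|Ga\|^2\|x\|^2+\|Gx\|^2\|a\|^2$ on a free subspace, so $\omega=\|x\|^2$ will do. For uniform entries $\tau$ vanishes at the ends of the interval. We must then rule out that $GT$ is concentrated on rows where $\tau$ is small. When $k$ is of order $\log n$, a union bound cannot control every direction of every candidate subspace. The next lemma controls half of the directions, with a much smaller failure probability.

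\begin{lemma}\label{lem:spread}
There are constants $s_0,c_1$ with the following property. Let $T$ be a fixed subspace of even dimension $s\in[s_0,c_1k]$, and let the columns of $A$ be an orthonormal basis of it. With probability at least $1-e^{-c_1ks}$:
\begin{enumerate}
\item[(a)] $\|GA\|_F^2\le2ks$;
\item[(b)] for every set $I$ of at least $k/(4\beta)$ rows, $T$ has a subspace of dimension $s/2$ on which $\sum_{i\in I}(Ga)_i^2\ge k\|a\|^2/(32\beta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The $s\times(s/2)$ matrices $O$ with orthonormal columns have a $1/(12\sqrt\beta)$-net, in operator norm, of size at most $(1+24\sqrt\beta)^{s^2/2}$. Let $G_I$ consist of the rows in $I$. By Lemma~\ref{lem:hw}, outside an event of probability
\[
2e^{-cks}+2^{k+1}(1+24\sqrt\beta)^{s^2/2}e^{-cks/(8\beta)}\le e^{-c_1ks},
\]
part (a) holds and $\|G_IAO\|_F^2\ge ks/(16\beta)$ for all such $I$ and all $O$ in the net.

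By (a), passing to the nearest point of the net changes $\|G_IAO\|_F$ by at most $\sqrt{2ks}/(12\sqrt\beta)$. Hence $\|G_IAO\|_F^2\ge ks/(64\beta)$ for every $O$. Take for $O$ the eigenvectors of the $s/2$ smallest eigenvalues of $(G_IA)^\top G_IA$. The mean of these eigenvalues is at least $k/(32\beta)$, and so each of the other $s/2$ is at least as large.
\end{proof}

Now let $z_1,\dots,z_n\in\R^d$ have norm at most $L$, with $n\ge2$, and write $Z\alpha=\sum_i\alpha_iz_i$. Let $\A=\{\alpha\in[0,\mu]^n:M\alpha=v\}$ be nonempty, where $M$ has at most three rows and the equations imply $\sum_i\alpha_i=1$. Call a coordinate of $\alpha$ \emph{free} if $0<\alpha_i<\mu$. The minimizers of $\|GZ\alpha\|$ on $\A$ all have the same image $GZ\alpha$, so they form a polytope.

\begin{theorem}\label{thm:main}
Suppose that $\|x\|\ge l>0$ on $K=Z\A$. Let $0<\delta\le1/2$ and
\[
\eta=\frac Ll\sqrt{\frac{\log(n/\delta)}k}\le c_0 .
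\]
Then with probability at least $1-\delta$:
\begin{enumerate}
\item $\big|\|Gx\|/\sqrt k-\|x\|\big|\le C_0\eta\|x\|$ for all $x\in K$;
\item every vertex of the polytope of minimizers has at most $C_0\eta k$ free coordinates.
\end{enumerate}
\end{theorem}

\begin{proof}
We use four events, each failing with probability at most $\delta$. Replacing $\delta$ by $\delta/4$ at the end affects only the constants. Put $t=\eta/L^2$ and $s=8\lceil C_*\eta k\rceil$. The constant $C_*$ is chosen large, and then $c_0$ is chosen small. Since $\eta k\ge1$, this ensures $s_0\le s\le c_1k$.

\emph{First event.} The set $\{x/\|x\|:x\in K\}$ lies in the convex hull of $0$ and the $z_i/l$, so its width is at most $(L/l)\sqrt{2\log(n+1)}$. Lemma~\ref{lem:dev} gives part 1, with a constant $C_1$ that does not depend on $C_*$.

\emph{Second event.} Let $\zeta_j=\frac1k\sum_i\tau_{ij}-1$. By Hoeffding's inequality,
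\[
\E(|\zeta_j|-\beta\eta)_+\le\int_{\beta\eta}^\infty2e^{-2ku^2/\beta^2}du
\le\beta\eta\,\frac{e^{-2k\eta^2}}{2k\eta^2}\le\beta\eta\,\frac{l^2}{L^2}\,\frac\delta n .
\]
By Markov's inequality, with probability at least $1-\delta$ the convex function $\sum_j(|\zeta_j|-\beta\eta)_+x_j^2$ is at most $\beta\eta l^2$ at every $z_i$, and hence on $K$. Then
\begin{equation}\label{eq:pi}
\Big|\sum_i\pi_i(x)-k\|x\|^2\Big|=k\Big|\sum_j\zeta_jx_j^2\Big|\le2\beta\eta k\|x\|^2\qquad(x\in K).
\end{equation}

\emph{Third event.} For each set $J$ of $s+3$ indices consider the space $\{Z\xi:M\xi=0,\ \operatorname{supp}\xi\subseteq J\}$. Whenever its dimension is at least $s$, fix an $s$-dimensional subspace $T_J$ of it, independently of $G$. The conclusions of Lemma~\ref{lem:spread} hold for all the $T_J$ except with probability $n^{s+3}e^{-c_1ks}$. This is at most $\delta$, because $k\ge c_0^{-2}\log(n/\delta)$.

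\emph{Fourth event.} This is the event of Lemma~\ref{lem:transport}.

Assume all four, and suppose that a vertex $\alpha$ has a set $J$ of $s+3$ free coordinates. Put $x=Z\alpha$ and $r=\|x\|$. If $\xi\ne0$ is supported on $J$ and $M\xi=0$, then $\alpha\pm u\xi\in\A$ for small $u$. Since $\alpha$ is a vertex, $GZ\xi\ne0$. Hence $T_J$ is defined and is free at $x$.

We look for a large subspace of $T_J$ on which $V_x$ is large. Let $I=\{i:\pi_i(x)\ge r^2/4\}$. Since $\pi_i(x)\le\beta r^2$ and $\sum_i\pi_i(x)\ge kr^2/2$, we have $|I|\ge k/(4\beta)$. Define the matrix $Y$ by $Y_{ij}=(Gx)_i\tau_{ij}x_j$, so that $\|Y\|_F^2\le\beta^2r^2\|Gx\|^2\le2\beta^2kr^4$. Expanding the square in $V_x$ and dropping a nonnegative term,
\[
V_x(a)\ge\sum_i\pi_i(x)(Ga)_i^2-2\|Ga\|\,\|Ya\| .
\]
By the bounds on the Frobenius norms, each of the inequalities
\[
\|Ga\|\le4\sqrt k\,\|a\|,\qquad \|Ya\|\le4\beta r^2\sqrt{k/s}\,\|a\|
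\]
holds on a subspace of $T_J$ of codimension at most $s/8$. Intersect these two with the subspace of Lemma~\ref{lem:spread}(b). We obtain a subspace $T$ of dimension at least $s/4$ on which
\[
V_x(a)\ge kr^2\|a\|^2\Big(\frac1{128\beta}-\frac{32\beta}{\sqrt s}\Big)\ge c_2r^2\|Ga\|^2,\qquad c_2=\frac1{4096\beta},
\]
once $C_*$ is large.

Apply Lemma~\ref{lem:transport} with $\omega=c_2r^2$. We have $tr^2\le\eta$ and $t\pi_i(x)\le\beta\eta\le1/2$, so $\log(1-t\pi_i)\ge-(1+\beta\eta)t\pi_i$. By part 1 and \eqref{eq:pi}, the first two terms in that lemma add up to at least
\[
ktr^2\big[(1-2C_1\eta)(1-\beta\eta)-(1+\beta\eta)(1+2\beta\eta)\big]\ge-C_2\,\eta k\,tr^2 .
\]
The third term is at least $c_2s\,tr^2/8$. The right side satisfies $\log(1/\delta)\le\eta k\,tl^2\le\eta k\,tr^2$. Dividing by $tr^2$ gives $c_2s/8\le(C_2+1)\eta k$.

Neither $c_2$ nor $C_2$ depends on $C_*$, so this is false for $C_*>(C_2+1)/c_2$. Every vertex therefore has fewer than $s+3\le C_0\eta k$ free coordinates.
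\end{proof}

\subsection{Linearly separable data}\label{sec:sep}

\begin{theorem}\label{thm:sep}
Let $D$ have margin $l^*>0$. Let $0<\gamma<1$, $0<\delta\le1/2$ and $k\ge C(L/\gamma l^*)^2\log(n/\delta)$. With probability at least $1-\delta$ the projected data are separable, and the projected SVM has a dual solution such that:
\begin{enumerate}
\item it has at most $C(L/l^*)\sqrt{k\log(n/\delta)}$ support vectors;
\item $(1-\gamma)l^*\le l_P\le(1+\gamma)l^*$;
\item in the original space, the margin of these support vectors alone is at most $(1+\gamma)l^*$.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:main} to \eqref{eq:K}, with $z_i=y_ix_i$, $\mu=1$ and $l=l^*$. Take $C$ so large that $\eta\le c_0$ and $C_0\eta\le\gamma/3$. At most one nonzero coordinate is not free, which gives claim 1. Claim 2 holds because $l_P=\min_K\|Gx\|/\sqrt k$. The margin in claim 3 is at most the norm of the minimizer $x$, and
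\[
\|x\|\le\frac{1+\gamma/3}{1-\gamma/3}\,l^*\le(1+\gamma)l^* .\qedhere
\]
\end{proof}

At the smallest permitted $k$ the number of SVs is $O((L/l^*)^2\gamma^{-1}\log(n/\delta))$. The estimate $k+1$ has $\gamma^{-2}$ in place of $\gamma^{-1}$.

\subsection{Almost separable data}\label{sec:almost}

In~\cite{JSBH} a data set is called almost separable if deleting $m=O(\log n)$ points makes it separable. We use the reduced convex hull form of the soft margin SVM~\cite{BB}, which adds the constraints $\alpha_i\le\mu$ to \eqref{eq:K}. When the reduced hulls are disjoint, its solutions are rescaled dual solutions of a $C$-SVM, with a penalty that depends on $\mu$ and on the projected data.

\begin{theorem}\label{thm:almost}
Suppose that deleting $m\ge1$ points of $D$ leaves a set with margin $l^*$, and that each class has at least $3mL/l^*$ points. Let $\mu=l^*/(6mL)$, $0<\delta\le1/2$ and $k\ge C(L/l^*)^2\log(n/\delta)$. With probability at least $1-\delta$, the reduced hulls of the projected data are disjoint, and the projected problem has a solution with at most
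\[
\frac L{l^*}\Big(6m+C\sqrt{k\log(n/\delta)}\Big)
\]
support vectors.
\end{theorem}

\begin{proof}
The condition on the class sizes makes $\A$ nonempty. Let $(w^*,b^*)$, with $\|w^*\|=1$, separate the remaining points with margin $l^*$. Then $|b^*|\le L$, so each deleted point has $y_i(\ip{w^*}{x_i}+b^*)\ge-2L$. The deleted points carry weight at most $m\mu$. For every feasible $\alpha$,
\[
\|Z\alpha\|\ge\sum_i\alpha_iy_i(\ip{w^*}{x_i}+b^*)\ge l^*-3Lm\mu=l^*/2 .
\]
Theorem~\ref{thm:main} with $l=l^*/2$ shows that the hulls stay disjoint and bounds the number of free coordinates. At most $1/\mu$ coordinates equal $\mu$.
\end{proof}

\subsection{Gaussian projections}\label{sec:gauss}

In this subsection and the next, $G$ is Gaussian, $D$ is separable, and $K$ is given by \eqref{eq:K}. We first show that $\Delta/k$ is, up to a small error, the relative amount by which the projection shrinks the optimal point of $K$.

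\begin{theorem}\label{thm:gauss}
Let $1\le\lambda\le k$. With probability at least $1-2e^{-\lambda}$, either the projected data are not separable, or $\|Gx\|$ has a unique minimizer $x$ on $K$ and
\[
\Big|\frac\Delta k-\Big(1-\frac{l_P}{\|x\|}\Big)\Big|\le8\sqrt{\frac\lambda k}.
\]
In the second case, since $\|x\|\ge l^*$,
\begin{equation}\label{eq:cert}
l_P\ge\big(1-\Delta/k-8\sqrt{\lambda/k}\big)\,l^* .
\end{equation}
\end{theorem}

\begin{proof}
Almost surely $G$ has maximal rank on the direction space of every face of $K$. Suppose that $0\notin GK$, and let $u$ be the direction of the point of $GK$ nearest to the origin. All minimizers lie in the face of $K$ on which $\ip{G^\top u}{\cdot}$ is smallest. The direction space of this face is mapped into $u^\perp$, so $G$ is injective on it. Hence the minimizer is unique. It lies in the relative interior of a face $F$ with $s=\dim F<k$ and $0\notin\operatorname{aff}F$. Call this event $\mathcal E_F$.

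\emph{The probability of $\mathcal E_F$.} Fix such a face. Let $x_F$ be the point of $\operatorname{aff}F$ nearest to the origin, put $e=x_F/\|x_F\|$, and let $A$ be an orthonormal basis of the direction space. Then $\xi=Ge$ and $B=GA$ are independent and standard normal. The minimizer of $\|Gx\|$ on $\operatorname{aff}F$ satisfies
\[
x=\|x_F\|(e+Av),\qquad v=-(B^\top B)^{-1}B^\top\xi,\qquad \|Gx\|=\|x_F\|\,\chi,
\]
where $\chi$ is the distance from $\xi$ to the range of $B$.

As in ordinary least squares, $\chi$ has the chi distribution with $k-s$ degrees of freedom and is independent of $v$. Given $B$, the vector $v$ is normal with covariance $(B^\top B)^{-1}$. Averaging over this Wishart matrix gives it the density
\[
\frac{\Gamma(\frac{k+1}2)}{\pi^{s/2}\,\Gamma(\frac{k+1-s}2)}\,(1+\|v\|^2)^{-(k+1)/2}.
\]
With $u=Gx/\|Gx\|$ we have $G^\top u=\chi e+h$, where $h$ is standard normal on $(\operatorname{span}F)^\perp$ and independent of $(\chi,v)$. Up to a null set, $\mathcal E_F$ is the event
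\[
x\in\operatorname{relint}F\quad\text{and}\quad\ip{\chi e+h}{z-x}\ge0\ \text{ for all }z\in K .
\]
This condition on $(\chi,v,h)$ does not involve $k$.

\emph{On $\mathcal E_F$ we have $\Delta=s+2$ almost surely.} A vertex of the set of optimal $\alpha$, with support $J$, gives a subspace of dimension $|J|-2$ that is free at $x$. So $\Delta\le s+2$. Conversely, the points of $K$ that can be written with at most $s+1$ nonzero coefficients lie in finitely many polytopes of dimension less than $s$. Since $x$ has a density on $\operatorname{aff}F$, it avoids them.

\emph{Changing $k$.} Let $\rho=\|Gx\|/\|x\|=\chi/\sqrt{1+\|v\|^2}$. By the duplication formula for $\Gamma$, the joint density of $(\chi,v,h)$ depends on $k$ only through the factor
\[
\frac{b_k\,\rho^k}{\Gamma(k-s)},\qquad b_k=2^{k/2}\,\Gamma\Big(\frac{k+1}2\Big).
\]
The events $\mathcal E_F$ are also disjoint for a projection to $k'$ dimensions. Summing their probabilities gives, for every $k'\ge1$,
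\begin{equation}\label{eq:lr}
\E\Big[\rho^{k'-k}\,\frac{b_{k'}}{b_k}\,\frac{\Gamma(k-s)}{\Gamma(k'-s)}\ ;\ 0\notin GK,\ s<k'\Big]\le1 .
\end{equation}
Here $G$ has $k$ rows, and $s$ and $\rho$ refer to its optimal face.

Put $j=k-s$, $\varphi=\rho\sqrt k=kl_P/\|x\|$ and $m=\lceil\sqrt{k\lambda}\rceil$. We use the standard bounds $\sqrt i\le b_{i+1}/b_i\le\sqrt{i+1}$. For $k'=k+m$ the integrand in \eqref{eq:lr} is at least $(\varphi/(j+m))^m$. For $k'=k-m$ and $j>m$ it is at least $((j-m)/\varphi)^m$. By Markov's inequality, outside an event of probability $2e^{-\lambda}$, separability implies
\[
(j-m)e^{-\lambda/m}\le\varphi\le(j+m)e^{\lambda/m}.
\]
The left inequality is trivial when $j\le m$. Now $j,m\le k$, $m\le2\sqrt{k\lambda}$ and $\lambda/m\le\sqrt{\lambda/k}\le1$. It follows that $|\varphi-j|\le6\sqrt{k\lambda}$. Substituting $j=k+2-\Delta$ completes the proof.
\end{proof}

Recall that $\kappa=\sqrt{(L/l^*)^2-1}$. For the lower bound we use the set $D_N\subset\R^{N+1}$ of $n=4N$ points in which the class $y=\pm1$ consists of
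\[
l^*(ye_0+\kappa e_i)\quad\text{and}\quad l^*(ye_0-\kappa e_i),\qquad i=1,\dots,N .
\]
These points have norm $L$ and margin $l^*$. Their polytope is $K=\{l^*(e_0+v):v\perp e_0,\ \|v\|_1\le\kappa\}$.

\begin{theorem}\label{thm:sharp}
Let $\lambda\ge1$.
\begin{enumerate}
\item Suppose that $\sqrt k>\kappa\sqrt{2\log n}+3\sqrt\lambda$. For every data set, with probability at least $1-3e^{-\lambda}$, the projected data are separable and
\[
\Delta\le\kappa\sqrt{2k\log n}+11\sqrt{k\lambda}.
\]
\item Suppose that $\kappa>0$ and $k\ge\max(8\kappa^2\log n,64\lambda)$. Put $m=\lceil8\kappa\sqrt k\rceil$, and let $q>0$ satisfy $N\cdot P(|h_1|\ge q)\ge\max(2m,8\lambda)$ for a standard normal $h_1$. For $D_N$, with probability at least $1-7e^{-\lambda}$, the projected data are separable and
\[
\Delta\ge\kappa(q-1)\sqrt k-10\sqrt{k\lambda}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
1. Let $w^*$ be the unit normal of the optimal hyperplane, and let $x^\perp$ denote the part of $x$ orthogonal to it. Let $a_+$ and $a_-$ be the largest values of $\|x_i^\perp\|$ in the two classes, attained at $x_+$ and $x_-$. The planar vectors $(\ip{w^*}{x_+},a_+)$ and $(-\ip{w^*}{x_-},a_-)$ have norm at most $L$, and their first coordinates add up to at least $2l^*$. Hence $a_++a_-\le2\kappa l^*$.

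For $x\in K$ we have $\ip hx/\|x\|\le\ip h{w^*}_++\ip h{x^\perp}_+/l^*$, and each class has weight $1/2$ in $x$. So the width of $\{x/\|x\|:x\in K\}$ is at most $\frac12+\kappa\sqrt{2\log n}$. By Lemma~\ref{lem:dev}, with probability at least $1-e^{-\lambda}$,
\[
\|Gx\|/\|x\|\ge\sqrt k-\kappa\sqrt{2\log n}-3\sqrt\lambda>0\qquad(x\in K).
\]
Now apply Theorem~\ref{thm:gauss}.

2. The hypothesis of part 1 holds. So separability and \eqref{eq:cert} hold with probability at least $1-3e^{-\lambda}$, and it suffices to bound $l_P$ from above.

Let $\xi=Ge_0$ and $h_i=\ip{\xi}{Ge_i}/\|\xi\|$. Given $\xi$, the $h_i$ are independent standard normals, and they are independent of the parts of the $Ge_i$ orthogonal to $\xi$. By Chernoff's bound, with probability at least $1-e^{-\lambda}$ there are $m$ indices with $|h_i|\ge q$. Let $J$ consist of the first $m$ of them, and put
\[
x^\circ=l^*\Big(e_0-\frac\kappa m\sum_{i\in J}\frac q{h_i}e_i\Big)\in K .
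\]
The component of $Gx^\circ/l^*$ along $\xi$ is $\|\xi\|-\kappa q$. Given $\xi$ and the $h_i$, the rest is a centered spherical Gaussian with variance at most $\kappa^2/m$ in each coordinate. With probability at least $1-3e^{-\lambda}$, its norm is at most $2\kappa\sqrt{k/m}$ and $\big|\|\xi\|-\sqrt k\big|\le2\sqrt\lambda$.

The hypothesis on $q$ forces $q\le\sqrt{2\log n}$. Hence $a=(\|\xi\|-\kappa q)/\sqrt k\ge1/4$, and
\[
\frac{l_P}{l^*}\le\sqrt{a^2+\frac{4\kappa^2}m}\le a+\frac{8\kappa^2}m\le1-\frac{\kappa(q-1)-2\sqrt\lambda}{\sqrt k}.
\]
Combining this with \eqref{eq:cert} gives the claim.
\end{proof}

Take $\lambda=\sqrt{\log n}$ and let $n\to\infty$. If $\kappa$ is fixed and $8\kappa^2\log n\le k\le n^{o(1)}$, we may take $q=(1-o(1))\sqrt{2\log n}$. The two bounds then agree, and the worst case is
\[
\Delta=(1+o(1))\,\kappa\sqrt{2k\log n}.
\]
If instead $\kappa\ge1$, $k\ge8\kappa^2\log n$ and $\kappa\sqrt k\le n^{0.99}$, we may take $q$ of order $\sqrt{\log n}$. So in that range Theorem~\ref{thm:sep} is tight in $k$, $n$ and $L/l^*$ simultaneously.

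\paragraph{Non-linear kernels.} The law of a Gaussian projection of the data depends only on their Gram matrix. All the results therefore apply in the feature space of a kernel. The projection is carried out by drawing $k$ independent centered normal vectors in $\R^n$ with the kernel matrix as covariance.

\subsection{A randomized algorithm for choosing $k$}\label{sec:alg}

The value of $k$ that preserves the margin depends on $l^*$, which is not known in advance. This difficulty is noted in~\cite{JSBH}. Inequality \eqref{eq:cert} removes it, because its loss factor can be read from the projected solution.

\medskip
\noindent\textbf{Algorithm 1} (input $D$ and $\gamma,\delta\in(0,1)$). For $i=1,2,\dots$:
\begin{enumerate}
\item Set $k=2^i$ and $\lambda_i=i+\log(3/\delta)$.
\item Draw a Gaussian projection to $\R^k$ and train the SVM on the projected data.
\item Stop if they are separable and $\Delta/k+8\sqrt{\lambda_i/k}\le\gamma$.
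\end{enumerate}

\begin{corollary}
With probability at least $1-\delta$, Algorithm 1 stops with $l_P\ge(1-\gamma)l^*$ and
\[
k=O\Big(\frac{\kappa^2\log n+\log(2/\gamma\delta)}{\gamma^2}\Big),\qquad \Delta\le\gamma k .
\]
\end{corollary}

\begin{proof}
A round with $\lambda_i>k$ cannot stop. In the other rounds, the event of Theorem~\ref{thm:gauss} and the event of Lemma~\ref{lem:dev} used in Theorem~\ref{thm:sharp} fail with total probability at most $\sum_i3e^{-\lambda_i}\le\delta$. On these events \eqref{eq:cert} gives the bound on $l_P$. By Theorem~\ref{thm:sharp}, the algorithm has stopped once $\gamma\sqrt k\ge\kappa\sqrt{2\log n}+19\sqrt{\lambda_i}$.
\end{proof}

\section{Regression}\label{sec:reg}

We return to general admissible entries and let the labels $y_i$ be real. Suppose that $|y_i-\ip{w^*}{x_i}-b^*|\le\epsilon$ for all $i$, where $\epsilon>0$ and $\|w^*\|\le W$. As in~\cite{JSBH}, the projected problem uses a tube that is wider by a factor $1+\gamma$, with $\gamma>0$:
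\begin{equation}\label{eq:svr}
\min_{w',b}\ \tfrac12\|w'\|^2\quad\text{s.t.}\quad|y_i-\ip{w'}{x_i'}-b|\le\epsilon(1+\gamma),\quad i=1,\dots,n .
\end{equation}

\begin{theorem}\label{thm:reg}
Let $0<\delta\le1/2$ and $k\ge C(WL/\gamma\epsilon)^2\log(n/\delta)$. With probability at least $1-\delta$, problem \eqref{eq:svr} is feasible and has a dual solution with at most
\[
C\,\frac{WL}{\gamma\epsilon}\sqrt{k\log(n/\delta)}
\]
support vectors.
\end{theorem}

\begin{proof}
If a constant function fits the wider tube, there are no support vectors. Assume that none does. List each point twice, with signs $\sigma_i=\pm1$, and put $v_i=\sigma_iy_i-\epsilon(1+\gamma)$. The constraints become $\sigma_i(\ip{w'}{x_i'}+b)\ge v_i$. Let
\[
\mathcal P=\Big\{\alpha\ge0:\ \sum_i\alpha_i\sigma_i=0,\ \sum_i\alpha_iv_i=1\Big\},\qquad
x(\alpha)=\sum_i\alpha_i\sigma_ix_i .
\]
By Farkas' lemma, $\mathcal P$ is nonempty, and \eqref{eq:svr} is feasible exactly when $Gx(\alpha)\ne0$ on $\mathcal P$. In that case its dual solutions are, up to scale, the minimizers of $\|Gx(\alpha)\|$ on $\mathcal P$.

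In the original space $(w^*,b^*)$ satisfies each constraint with slack $\gamma\epsilon$. Hence
\begin{equation}\label{eq:slack}
W\|x(\alpha)\|\ge\ip{w^*}{x(\alpha)}\ge1+\gamma\epsilon\|\alpha\|_1\qquad(\alpha\in\mathcal P).
\end{equation}
So $r_0=\min_{\mathcal P}\|x(\alpha)\|$ is positive. It is attained at a point with $\|\alpha\|_1\le R/3$, where $R=3Wr_0/(\gamma\epsilon)$.

Restrict $\mathcal P$ to $\|\alpha\|_1\le R$, divide by $R$, and add a slack coordinate whose vector is $z=0$. The result is a polytope as in Theorem~\ref{thm:main}, with $2n+1$ coordinates, three equations, $\mu=1$ and $l=r_0/R=\gamma\epsilon/(3W)$. Take $C$ so large that $\eta\le c_0$ and $C_0\eta\le1/3$.

That theorem gives a minimizer $\alpha$ of the restricted problem with the stated number of nonzero coordinates. By its first part, $Gx(\alpha)\ne0$ and $\|x(\alpha)\|\le2r_0$. Then \eqref{eq:slack} gives $\|\alpha\|_1\le2R/3$, so the restriction is inactive. By convexity $\alpha$ is a minimizer on all of $\mathcal P$.
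\end{proof}

\section{Conclusions}\label{sec:concl}

A random projection to $k$ dimensions leaves an SVM with $O((L/l^*)\sqrt{k\log n})$ support vectors, however many the original problem had. For Gaussian projections we have found the leading constant, and the number of support vectors also bounds the loss of margin.

Our bounds concern a data set that is fixed before the projection is drawn. They are not uniform over its subsets, so they do not by themselves bound the running time of algorithms that sample subsets adaptively, such as RandSVM. We have proved the lower bound and the certificate \eqref{eq:cert} only for Gaussian entries. The upper bound needs a density, and we do not know whether it holds for $\pm1$ entries.

\end{document}
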